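# Predictability in Open Networks of Reversible Queues: The Forecast Horizon and the Value of a Monitored Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive quality of service (QoS) depends on two questions: how far ahead can network performance be forecast, and which nodes should be monitored? The existing predictability analysis of multi-hop systems treats the hops as independent. We study stationary open networks in which reversible Markovian hops, with bounded rates and positive spectral gaps, exchange packets under arbitrary Markovian routing. Their predictability is controlled by one explicit matrix $K$, built from the routing, the throughputs and the relaxation times of the isolated hops.

Consider the forecast that a snapshot of a set $O$ of hops provides about a set $R$, accumulated over all lead times. Its standard deviation, maximized over all unit-variance metrics, is at most the spectral norm of the block $K_{O,R}$. For Jackson networks of single-server queues it is at least $1/16$ of that norm. Under full observation, the maximal correlation at lead time $L$ is at most $e^{\pi/2-L/\|K\|}$, and for these Jackson networks it is at least $1-\sqrt{8L/\|K\|}$. No constant depends on the network size, the routing or the loads. In a tandem of M/M/1 queues, the horizon is of the order of the sum of the hops' relaxation times, and the bottleneck can be a poor place to take a snapshot.

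## I. Introduction

Time-critical services such as industrial control and cooperative driving benefit from advance warning that a delay target will be missed. Such warnings are computed from telemetry, which is costly to collect and loses its value with age. A designer therefore needs to know the limits that apply to every predictor.

Mostafavi, Egger, Dán and Gross [1] formalized these limits. They define predictability as the total variation (TV) distance between the forecast and marginal distributions of performance, and bound it by the spectral gap of a reversible Markov chain. For multi-hop systems they assume independent hops. Their numerical study then points to the bottleneck as the hop to monitor.

In a network, however, the output of one hop is the input of another. Excess backlog that drains from a queue reappears downstream, so an observation can stay useful long after the observed hop has forgotten it. The joint process is generally not reversible, and the spectral argument of [1] no longer applies.

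This paper treats the interacting network. Let $\lambda_k$ be the throughput of hop $k$ and $\tau_k$ its relaxation time in isolation. Let $G_{kl}$ be the expected number of visits to $l$ by a packet starting at $k$. Our results are expressed through the matrix

$$K_{kl}=G_{kl}\sqrt{\frac{\lambda_k}{\lambda_l}\,\tau_k\tau_l}. \tag{1}$$

The upper bounds hold for all stationary networks of reversible hops defined in Section III. The lower bounds hold for Jackson networks, by which we always mean networks of single-server exponential queues with unlimited buffers. The contributions are as follows.

- We determine the cumulative predictability that a snapshot of any set $O$ gives about any set $R$. It lies between $\|K_{O,R}\|/16$ and $\|K_{O,R}\|$, with all nonlinear metrics and predictors allowed (Theorem 2).
- We show that the horizon under full observation, measured by maximal correlation, is $\|K\|$ up to factors that depend only on the chosen threshold. If all loads are at least $1/2$, a one-bit report retains TV predictability on this time scale (Theorem 1).
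- We bound predictability at each fixed lead time, for any $O$ and $R$, by two probabilities for a single random walker. The bound has no prefactor (Theorem 3).
- For tandems of M/M/1 queues we obtain closed forms. If all loads are at least $1/2$, the end-to-end delay itself stays predictable for a time of order $\sum_k\tau_k$ (Proposition 1).

Section II reviews earlier work and Section III gives the model. Section IV contains the analysis, Section V evaluates it on examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Works

The comparison of forecast and marginal distributions comes from atmospheric science [2] and was brought to communication systems in [1]. For product-form networks [3], [4], the relevant literature falls into three groups.

The first group concerns exponential rates as time tends to infinity. Blanc and van Doorn [5] studied relaxation times of queueing systems, and Blanc [6] analyzed infinite-server networks, where packets move independently. Dieker and Warren [7] proved Blanc's conjecture that a tandem has the relaxation time of its bottleneck. Lyapunov functions give exponential ergodicity [8] and estimates of the essential spectral radius [9]. Such rates do not determine when the decay begins.

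The second group bounds the Dirichlet form, by conductance [10], [11] or by symmetrization [12]. Hermon and Salez [13] compare the Poincaré constant of a zero-range process with that of a single particle. Popov [14] proves a sector condition for Jackson networks with a network-dependent constant. The Dirichlet form ignores the direction of the traffic. In a tandem of $M$ identical queues, the test function $\sum_k\min(k,M+1-k)x_k$ shows that it cannot certify a horizon below order $M^2$. The bottleneck relaxation time is of order $1$, and the true horizon is of order $M$.

The third group is non-asymptotic and non-reversible. Wei [15], Chatterjee [16], and Eberle and Lörler [17] relate decay to resolvents or singular values of generators on the full state space, which must still be estimated for a given model. Banerjee and Budhiraja [18] give convergence bounds for reflected Brownian motion with explicit dependence on the dimension. In the homogeneous one-dimensional case, a horizon linear in $M$ is suggested by the transport of fluctuations along characteristics [19]. We know of no published two-sided estimate that is uniform over routing matrices, loads and observed subsets.

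Our proof uses the Hoeffding–Efron–Stein decomposition [20] and the idea of a modified norm from hypocoercivity [21]. It also uses the diagonal storage functions of positive linear systems [22]. The new step is the choice of weights in (12), which lifts such a storage function from $M$ dimensions to all functions of the network state with no loss in the constant.

## III. System Model and Problem Formulation

### A. Notations

For functions of the state, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the stationary law, and a function is *centered* if its mean is zero. For matrices, $\|\cdot\|$ is the spectral norm. For vectors, $|\cdot|$ is the Euclidean norm.

| Symbol | Meaning |
|---|---|
| $[M]$ | The set of hops $\{1,\dots,M\}$ |
| $O$, $R$ | Nonempty sets of monitored hops and target hops |
| $x_O$, $E_O$ | States of the hops in $O$, and conditional expectation given them |
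| $c_k$ | $\lambda_k\tau_k$ |
| $H(O,R)$ | Norm of the block $K_{O,R}$ with rows in $O$ and columns in $R$ |
| $H$ | Norm of $K$ |

### B. Multi-Hop Communication System Model

Time is continuous. Packets enter hop $k$ from outside as a Poisson process of rate $\nu_k\ge0$. A packet leaving $k$ moves to $l$ with probability $p_{kl}$ and otherwise exits. We assume that $p_{kk}=0$ and that $P=(p_{kl})$ has spectral radius below one.

Then $G=(I-P)^{-1}$, and the throughputs solve $\lambda_l=\nu_l+\sum_k\lambda_kp_{kl}$. We assume that they are positive. The reversed routing matrix $P^*$, with entries $p^*_{kl}=\lambda_lp_{lk}/\lambda_k$, is also substochastic.

### C. Markovian Model of the Hops

Hop $k$ has a countable state space with at least two states. An arrival changes its state according to a stochastic kernel $q_k^+(x,y)$. Transitions that emit a packet have rates $q_k^-(x,y)$, and internal transitions have rates $q_k^0(x,y)$. Total rates are bounded.

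The hop is *reversible* if some positive probability distribution $\pi_k$ satisfies

$$\pi_k(x)q_k^-(x,y)=\lambda_k\pi_k(y)q_k^+(y,x),\qquad \pi_k(x)q_k^0(x,y)=\pi_k(y)q_k^0(y,x). \tag{2}$$

Examples are stable queues with bounded state-dependent service rates, such as M/M/c, and processor sharing with hyperexponential packet sizes.

Let $\mathcal Q_k$ be the generator of the hop when it is fed by Poisson traffic of rate $\lambda_k$. We assume that it has a positive spectral gap, denoted by $1/\tau_k$. Put $\mathcal E_k(f)=-\langle f,\mathcal Q_kf\rangle$ and $\nabla_k=q_k^+-I$. By (2), arrivals and departures together contribute $\lambda_k\sum_{x,y}\pi_k(x)q_k^+(x,y)(f(y)-f(x))^2$ to $\mathcal E_k(f)$. Jensen's inequality and the definition of the gap give

$$\mathcal E_k(f)\ge\lambda_k\|\nabla_kf\|^2,\qquad \tau_k\mathcal E_k(f)\ge\operatorname{Var}_{\pi_k}f. \tag{3}$$

On functions of the network state, these operators act on coordinate $k$. Connecting the hops replaces a Poisson input of rate $\lambda_kp_{kl}$ at hop $l$ by actual departures from hop $k$. This adds $p_{kl}(q_k^--\lambda_kI)\nabla_l$ to the generator. Since (2) says that $q_k^-=\lambda_k(q_k^+)^*$, the network generator is

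$$\mathcal Q=\sum_k\mathcal Q_k+\sum_{k,l}\lambda_kp_{kl}\nabla_k^*\nabla_l . \tag{4}$$

It is a bounded operator, and $\bigotimes_k\pi_k$ is stationary. Its adjoint $\mathcal Q^*$ generates the time-reversed network, which has routing $P^*$ and matrix $K^{\mathsf T}$. Throughout, $X(t)$ is the stationary process, and $g_t=e^{t\mathcal Q}g$ for a function $g$.

In a Jackson network, hop $k$ has service rate $\mu_k$ and load $\rho_k=\lambda_k/\mu_k<1$. Its queue length is geometric, with mean $m_k=\rho_k/(1-\rho_k)$ and variance $V_k=m_k^2+m_k$. The classical value $\tau_k=(\sqrt{\mu_k}-\sqrt{\lambda_k})^{-2}$ (see, e.g., [11]) gives

$$c_k=(1+\sqrt{\rho_k})^2V_k\le4V_k. \tag{5}$$

Here $\nabla_k$ is the forward difference and $\mathcal Q_k=-\lambda_k\nabla_k^*\nabla_k$. Hence $\tau_k\mathcal E_k(f)=c_k\|\nabla_kf\|^2$, and

$$-\langle f,\mathcal Qu\rangle=\sum_k\lambda_k\Big\langle\nabla_kf,\ \nabla_ku-\sum_lp_{kl}\nabla_lu\Big\rangle. \tag{6}$$

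### D. Predictability Model and Definitions

As in [1], the performance $Z(t)$ is modulated by the state. Given the history up to time $t$, it has a law $r_x$ that depends on $x=X(t)$ only through $x_R$. The monitor sends a report $U$, which is any function of the snapshot $X_O(0)$. This covers partial and aggregated observations. A reporting delay is added to the lead time.

**Definition 1** ([1]). The predictability at lead time $L$, given the report $o$, is

$$D(o,L)=\big\|\Pr(Z(L)\in\cdot\mid U=o)-\Pr(Z(L)\in\cdot)\big\|_{\rm TV}. \tag{7}$$

We write $\bar D(L)$ for its mean over the report.

The next quantities describe the network itself, without reference to a particular metric.

**Definition 2.** With suprema over centered functions $g$ of $x_R$ with $\|g\|=1$, let

$$C_{O,R}(L)=\sup_g\|E_Og_L\|,\qquad \Gamma(O,R)=\sup_g\Big\|\int_0^\infty E_Og_L\,dL\Big\|. \tag{8}$$

We call $\Gamma$ the *cumulative predictability*. For $O=R=[M]$ we write $C(L)$, and for $0<\epsilon<1$ the *horizon* is $L_\epsilon=\sup\{L:C(L)\ge\epsilon\}$.

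The quantity $C_{O,R}(L)$ is the maximal correlation between $X_O(0)$ and $X_R(L)$. Its square is the largest fraction of the variance of a metric that any predictor can explain.

The quantity $\Gamma$ has the unit of time. If $g$ is a centered deadline-violation probability, the integral in (8) is the forecast of the total future excess violation time. The integral converges by Theorem 1(a).

**Remark 1.** Suppose that $O$ contains every hop downstream of its members. Then $\mathcal Q^*$ maps functions of $x_O$ to functions of $x_O$, so $X_O$ evolves autonomously in reversed time. Its history therefore adds nothing to the snapshot. For other sets, our upper bounds cover history-based predictors after $O$ is enlarged by its downstream hops.

## IV. Predictability Analysis

We first connect the two definitions.

**Lemma 1.** For every report $o$ of positive probability,

$$D(o,L)\le\tfrac12C_{O,R}(L)\big(1/\Pr(U=o)-1\big)^{1/2}. \tag{9}$$

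Suppose that $Z$ takes $n$ values, with marginal probabilities $\bar r(z)>0$. Put $g^z(x)=r_x(z)-\bar r(z)$ and $\chi=\sum_z\|g^z\|^2/\bar r(z)$. Then $\chi\le n-1$, and

$$\bar D(L)^2\le\frac14\sum_z\frac{\|E_Og_L^z\|^2}{\bar r(z)}\le\frac\chi4\,C_{O,R}(L)^2. \tag{10}$$

*Proof:* For a set $A$ of performance values, the function $x\mapsto r_x(A)$ has standard deviation at most $1/2$. Bounding its covariance at time $L$ with $\mathbf 1\{U=o\}$ gives (9).

Next, $2\bar D(L)\le\sum_z\|E_Og_L^z\|$, and Cauchy–Schwarz gives (10). The bound on $\chi$ follows from $r_x(z)^2\le r_x(z)$. ∎

The number $\chi+1$ is the overlap factor in [1, Theorem 2].

### A. A Norm Adapted to the Routing

Let $J_k$ average out coordinate $k$. For $T\subseteq[M]$, put

$$\Pi_T=\prod_{k\in T}(I-J_k)\prod_{k\notin T}J_k,\qquad u_T=\Pi_Tu.$$

The $\Pi_T$ are mutually orthogonal projections that sum to the identity [20]. From the definition and (3),

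$$E_Ou=\sum_{T\subseteq O}u_T,\qquad \tau_k\mathcal E_k(u_T)\ge\|u_T\|^2\quad(k\in T). \tag{11}$$

From now on $u$ is centered, and sums over $T$ omit the empty set.

Call a pair of strictly positive vectors $(v,w)$ *admissible* if $Pv\le v$ and $P^*w\le w$. For such a pair, define

$$\beta_T=\frac{\min_{k\in T}w_k}{\min_{k\in T}v_k},\qquad Bu=\sum_T\beta_Tu_T. \tag{12}$$

Let $i(T)$ minimize $v$ on $T$, and let $j(T)$ minimize $w$ on $T$. Finally, put

$$\alpha_k=1-\frac{(Pv)_k}{v_k},\qquad \alpha_k^*=1-\frac{(P^*w)_k}{w_k}.$$

Both numbers lie in $[0,1]$.

**Lemma 2.** For every admissible pair and every centered $u$,

$$-2\langle Bu,\mathcal Qu\rangle\ge\sum_T\beta_T\Big[\alpha_{i(T)}\mathcal E_{i(T)}(u_T)+\alpha^*_{j(T)}\mathcal E_{j(T)}(u_T)\Big]. \tag{13}$$

*Proof:* See Appendix A.

Minima appear in (12) because capping $v$ or $w$ at a constant preserves admissibility. As a result, interactions among many hops obey the same estimate as functions of one hop. We now choose the pair from the singular vectors of $K_{O,R}$.

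**Lemma 3.** For every $h>H(O,R)$ there is an admissible pair such that, for all centered $u$,

$$-2h\langle Bu,\mathcal Qu\rangle\ge\sum_{T\subseteq O}\tau_{j(T)}\mathcal E_{j(T)}(u_T)+\sum_{T\subseteq R}\beta_T^2\,\tau_{i(T)}\mathcal E_{i(T)}(u_T). \tag{14}$$

In particular,

$$-2h\langle Bu,\mathcal Qu\rangle\ge\|E_Ou\|^2+\|E_RBu\|^2. \tag{15}$$

*Proof:* Add a small positive constant to every entry of $K_{O,R}$, keeping its norm below $h$. By Perron–Frobenius, its top singular vectors are strictly positive. This gives positive vectors $y$ on $R$ and $y'$ on $O$ with

$$K_{O,R}\,y<hy',\qquad K_{O,R}^{\mathsf T}\,y'<hy$$

entrywise. Extend both vectors by zero, and for $\delta>0$ set

$$v_k=\frac{(Ky)_k}{\sqrt{c_k}}+\delta,\qquad w_k=\frac{(K^{\mathsf T}y')_k}{\sqrt{c_k}}+\delta.$$

Since $K_{kl}/\sqrt{c_k}=G_{kl}\tau_l/\sqrt{c_l}$, we have $(v-Pv)_k\ge\tau_ky_k/\sqrt{c_k}\ge0$. In the reversed network, the same identity gives $(w-P^*w)_k\ge\tau_ky'_k/\sqrt{c_k}\ge0$. The pair is thus admissible.

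For small $\delta$ we have $w_k\le hy_k/\sqrt{c_k}$ on $R$ and $v_k\le hy'_k/\sqrt{c_k}$ on $O$. Therefore

$$h\alpha_k\ge\tau_kw_k/v_k\quad(k\in R),\qquad h\alpha_k^*\ge\tau_kv_k/w_k\quad(k\in O).$$

Write $i=i(T)$ and $j=j(T)$, so that $\beta_T=w_j/v_i$. If $T\subseteq O$, then $h\beta_T\alpha_j^*\ge\tau_jv_j/v_i\ge\tau_j$. If $T\subseteq R$, then $h\alpha_i\ge\tau_iw_i/v_i\ge\tau_i\beta_T$.

Substituting in (13) and dropping the other, nonnegative, terms gives (14). Then (11) gives (15). ∎

### B. The Horizon Under Full Observation

**Theorem 1 (Forecast Horizon).**

(a) In every network of reversible hops, $C(L)\le e^{\pi/2-L/H}$.

(b) In every Jackson network there is a nonnegatively weighted backlog $F$ such that, for all $L\ge0$,

$$\operatorname{Corr}\big(F(X(0)),F(X(L))\big)\ge1-\sqrt{8L/H}.$$

Consequently,

$$\frac{(1-\epsilon)^2}{8}\,H\le L_\epsilon\le\Big(\frac\pi2+\ln\frac1\epsilon\Big)H. \tag{16}$$

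(c) If all loads of the Jackson network are at least $1/2$ and $L\le H/32$, then some one-bit report and some binary metric have $\bar D(L)\ge1/1280$.

*Proof:* For (a), apply Lemma 3 with $O=R=[M]$. For a centered $g\ne0$, put

$$n(t)=\|g_t\|^2,\qquad z(t)=\langle Bg_t,g_t\rangle/n(t).$$

Both are positive, because $e^{t\mathcal Q}$ is invertible. Also $n'\le0$ and $\|Bg_t\|^2\ge z^2n$. By (15),

$$z'\le-\frac{1+z^2}{h}-z\,\frac{n'}{n}.$$

Dividing by $1+z^2$ and using $z/(1+z^2)\le1/2$, we obtain

$$(\arctan z)'\le-\frac1h-\frac12(\ln n)'.$$

Since $\arctan z\in(0,\pi/2)$, integration gives $\|g_L\|\le e^{\pi/2-L/h}\|g\|$. Let $h\downarrow H$.

Parts (b) and (c) are proved in Appendix B. ∎

The bound in (a) has the form of Wei's semigroup estimate [15], with the resolvent norm of the generator replaced by the norm of an $M\times M$ matrix. By (10), every binary metric satisfies $\bar D(L)\le\frac12e^{\pi/2-L/H}$. Together with (c), this makes $H$ the time scale of TV predictability for binary metrics as well, in Jackson networks with loads of at least $1/2$.

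### C. Partial Observation Impact

The next theorem is the main result.

**Theorem 2 (Value of a Monitored Set).** Let $O$ and $R$ be any nonempty sets of hops.

(a) In every network of reversible hops, $\Gamma(O,R)\le H(O,R)$.

(b) In every Jackson network,

$$\tfrac1{16}H(O,R)\le\Gamma(O,R)\le H(O,R). \tag{17}$$

(c) In every network of reversible hops, every centered function $g$ of the full state satisfies

$$\int_0^\infty\|E_Og_L\|^2\,dL\le2H(O,O)\|g\|^2.$$

Hence $\int_0^\infty\bar D(L)^2\,dL\le\chi H(O,O)/2$ for every finite-valued metric.

*Proof:* (a) Let $g$ be a centered function of $x_R$, and let $u=\int_0^\infty g_t\,dt$. Then $-\mathcal Qu=g$. With $h$ and $B$ from Lemma 3, the left side of (14) equals

$$2h\langle E_RBu,g\rangle\le\|E_RBu\|^2+h^2\|g\|^2.$$

The second sum in (14) is at least $\|E_RBu\|^2$. Therefore

$$\|E_Ou\|^2\le\sum_{T\subseteq O}\tau_{j(T)}\mathcal E_{j(T)}(u_T)\le h^2\|g\|^2. \tag{18}$$

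Let $h\downarrow H(O,R)$.

(b) See Appendix C.

(c) We use the duality behind Kato's smoothing estimates [23]. Fix $L$, and put $f(t)=E_Og_{L-t}$ and $A=\int_0^L\|f\|^2dt$. Let $u$ solve $u'=\mathcal Q^*u+f$ with $u(0)=0$.

Apply Lemma 3 to the reversed network with $R=O$ and $h>H(O,O)$. By (15),

$$\frac{d}{dt}\langle Bu,u\rangle\le h\|f\|^2-\frac1h\|E_Ou\|^2.$$

As $\langle Bu,u\rangle\ge0$, integration gives $\int_0^L\|E_Ou\|^2dt\le h^2A$. Since $\langle u,\mathcal Q^*u\rangle\le0$,

$$\|u(L)\|^2\le2\int_0^L\langle E_Ou,f\rangle\,dt\le2hA.$$

Finally, $\langle u(L),g\rangle=\int_0^L\langle f(t),g_{L-t}\rangle\,dt=A$. Thus $A\le2h\|g\|^2$. Let $L\to\infty$ and $h\downarrow H(O,O)$. The TV statement follows from (10). ∎

The upper bound in (17) is attained when $M=1$. The theorem has three consequences for monitoring.

1. The block $K_{O,R}$ contains no service rate from outside $O\cup R$. In a Jackson network, changing those rates within the stable range changes $\Gamma(O,R)$ by a factor of at most $16$, however close to saturation the other hops are brought.
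2. For a single target, $H(O,\{l\})^2=\sum_{k\in O}K_{kl}^2$. In a Jackson network with a budget of $n$ monitors, choosing the $n$ largest scores $\lambda_k\tau_kG_{kl}^2$ maximizes $\Gamma(O,\{l\})$ to within a factor of $16$.
3. One monitor at hop $k$ gives $\int_0^\infty\bar D(L)^2dL\le\chi G_{kk}\tau_k/2$, wherever the metric is measured.

To locate the useful lead times, consider a walker that stays at hop $k$ for an exponential time of mean $\tau_k$ and then moves or exits according to $P$. Let $\Psi_k(L)$ be the probability that, starting at $k$, it is in $R$ at some time $t\ge L$. Define $\Psi_k^*(L)$ in the same way, with $P^*$ and $O$ in place of $P$ and $R$.

**Theorem 3 (Fixed Lead Time).** In every network of reversible hops,

$$C_{O,R}(L)^2\le\max_{k\in O}\Psi_k(L)\cdot\max_{l\in R}\Psi_l^*(L). \tag{19}$$

*Proof:* The backward equation is $\tau_k\Psi_k'=(P\Psi-\Psi)_k$. Since $\Psi$ is nonincreasing in time, $P\Psi\le\Psi$. The same holds for $\Psi^*$ and $P^*$.

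For $\delta>0$ and $0\le t\le L$, the pair

$$v(t)=\Psi(t)+\delta,\qquad w(t)=\Psi^*(L-t)+\delta$$

is therefore admissible. It satisfies $-v_k'/v_k\le\alpha_k/\tau_k$ and $w_k'/w_k\le\alpha_k^*/\tau_k$.

Each $\beta_T(t)$ is Lipschitz. Wherever a minimum of smooth functions is differentiable, its derivative is that of any minimizing function. So, for almost every $t$,

$$\frac{\beta_T'}{\beta_T}\le\frac{\alpha_{i(T)}}{\tau_{i(T)}}+\frac{\alpha^*_{j(T)}}{\tau_{j(T)}}.$$

By (13) and (11), $\langle B(t)g_t,g_t\rangle$ is nonincreasing for every centered $g$.

Now let $g$ depend only on $x_R$. We have $v(0)\ge1$ on $R$ and $w(L)\ge1$ on $O$. Hence

$$\frac{\|E_Og_L\|^2}{\max_O\Psi(L)+\delta}\le\langle B(L)g_L,g_L\rangle\le\langle B(0)g,g\rangle\le\Big(\max_R\Psi^*(L)+\delta\Big)\|g\|^2.$$

Let $\delta\downarrow0$. ∎

For one hop, (19) is the spectral gap bound $C(L)\le e^{-L/\tau_1}$.

### D. Tandem Queue Predictability

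Consider $M$ first-come first-served M/M/1 queues in series, with arrival rate $\lambda$. Put $\Theta=\sum_k\tau_k$. Let $N(t)$ be the total backlog, and let $Z(t)$ be the end-to-end delay that a packet arriving at time $t$ would experience.

**Proposition 1.** In such a tandem:

(a) $\Theta/2\le H\le\Theta$. Moreover, $W\le H(O,R)\le2W$, where

$$W^2=\max_j\Big(\sum_{k\in O,\,k\le j}\tau_k\Big)\Big(\sum_{l\in R,\,l\ge j}\tau_l\Big).$$

(b) If $i$ is the first monitored hop and the $Y_k$ are independent unit exponentials, then

$$C_{O,[M]}(L)\le\Pr\Big(\sum_{k\ge i}\tau_kY_k>L\Big).$$

(c) $\operatorname{Corr}(N(0),Z(L))\ge\min_k\sqrt{\rho_k}-4\sqrt{L/\Theta}$. If all loads are at least $1/2$ and $L\le\Theta/400$, then for some deadline and some one-bit backlog report, the deadline-violation indicator has $\bar D(L)\ge1/1280$.

*Proof:* See Appendix D.

## V. Numerical Results

We evaluate the formulas on three tandems, with $R=[M]$. For a single monitor, (1) gives

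$$H(\{k\},[M])^2=\tau_k\sum_{l\ge k}\tau_l. \tag{20}$$

### A. A Dominant Bottleneck

The three-hop example of [1] has arrival rate $0.34$ and service rates $0.4$, $0.38$ and $0.4$. Reading these as M/M/1 rates gives $\tau\approx(410,899,410)$ and the following upper bounds on $\Gamma$.

| Monitored set $O$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $H(O,[M])$ | 840 | 1085 | 410 | 1351 |

The bottleneck has the highest single-hop score, in line with [1]. The factor in (17) is too large for these scores to prove a ranking of $\Gamma$.

In general, if $\tau_k=\eta\Theta$, then (17), (20) and $H\le\Theta$ show that hop $k$ alone achieves at least $\eta/16$ of the cumulative predictability of full observation. This justifies monitoring a bottleneck that holds a fixed share of $\Theta$.

### B. A Mild Bottleneck on a Long Path

Let the last hop have relaxation time $2\tau$, and let all others have $\tau$. By (20), the bottleneck scores $2\tau$ and the first hop scores $\tau\sqrt{M+1}$. Therefore

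$$\frac{\Gamma(\{1\},[M])}{\Gamma(\{M\},[M])}\ge\frac{\sqrt{M+1}}{32}.$$

Monitoring the bottleneck can thus be worse than the best single monitor by an unbounded factor.

### C. Identical Hops

Fix the rates, with load at least $1/2$, and take $L=M\tau/400$. By Burke's theorem [4], each hop on its own is an M/M/1 queue. By (9), its mean predictability from its own state is at most $\frac12e^{-M/400}\sum_x\sqrt{\pi_1(x)}$. The sum over all hops tends to zero as $M\to\infty$.

By Proposition 1(c), however, the mean predictability of the end-to-end delay stays at least $1/1280$. The subadditivity bound of [1], which is stated for independent hops, therefore does not extend to interacting tandems.

## VI. Conclusions

The matrix (1) bounds predictability in stationary open networks of reversible hops. For Jackson networks it determines, up to constants independent of the network, both the forecast horizon and the cumulative value of every monitored set. In a tandem, the horizon is the sum of the hops' relaxation times up to constants, although the eventual decay rate is that of the bottleneck.

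We do not claim that the constant $16$ is optimal, and we have not proved a lower bound matching (19). The value of a monitor's whole history is bounded here only through Remark 1. Slotted time, finite buffers with loss, flow-dependent routes and service rates driven by a fading channel lie outside the model.

## Appendix A: Proof of Lemma 2

The operator $\nabla_k$ commutes with $J_l$ for $l\ne k$, and $\nabla_kJ_k=0$. Hence, for every $S\subseteq[M]$, including the empty set,

$$\Pi_S\nabla_k\Pi_T=0\quad\text{unless}\quad T=S\cup\{k\}. \tag{A.1}$$

Put $\xi_k^S=\Pi_S\nabla_ku$. By (A.1) and (3),

$$\Pi_S\nabla_kBu=\beta_{S\cup\{k\}}\xi_k^S,\qquad \lambda_k\sum_{S:\,S\cup\{k\}=T}\|\xi_k^S\|^2=\lambda_k\|\nabla_ku_T\|^2\le\mathcal E_k(u_T). \tag{A.2}$$

The operator $\mathcal Q_k$ commutes with every $\Pi_T$, and it annihilates $u_T$ when $k\notin T$. Thus (4) gives

$$-2\langle Bu,\mathcal Qu\rangle=2\sum_T\beta_T\sum_{k\in T}\mathcal E_k(u_T)-\sum_SI_S, \tag{A.3}$$

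where

$$I_S=2\sum_{k,l}\lambda_kp_{kl}\,\beta_{S\cup\{k\}}\langle\xi_k^S,\xi_l^S\rangle.$$

Fix $S$, and define $\hat v_k=\min_{S\cup\{k\}}v$ and $\hat w_k=\min_{S\cup\{k\}}w$. Then $\beta_{S\cup\{k\}}=\hat w_k/\hat v_k$. We use

$$2\langle\xi_k^S,\xi_l^S\rangle\le\frac{\hat v_l}{\hat v_k}\|\xi_k^S\|^2+\frac{\hat v_k}{\hat v_l}\|\xi_l^S\|^2,$$

and apply $\lambda_kp_{kl}=\lambda_lp^*_{lk}$ to the second term. This yields

$$I_S\le\sum_k\lambda_k\beta_{S\cup\{k\}}\|\xi_k^S\|^2\left[\frac{(P\hat v)_k}{\hat v_k}+\frac{(P^*\hat w)_k}{\hat w_k}\right]. \tag{A.4}$$

The vector $\hat v$ is $v$ capped at the constant $\min_Sv$, with no cap if $S$ is empty. Since $P$ is substochastic,

$$P\hat v\le\min(Pv,\min\nolimits_Sv)\le\hat v.$$

The first ratio in (A.4) is therefore at most $1$. Let $T=S\cup\{k\}$. If $k=i(T)$, then $\hat v_k=v_k$, and the ratio is at most $(Pv)_k/v_k=1-\alpha_k$. The second ratio is treated in the same way.

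The bracket in (A.4) is thus at most $2-\theta_{k,T}$, where

$$\theta_{k,T}=\alpha_k\mathbf 1\{k=i(T)\}+\alpha_k^*\mathbf 1\{k=j(T)\}\in[0,2].$$

Summing over $S$ and using (A.2), we get

$$\sum_SI_S\le\sum_T\beta_T\sum_{k\in T}(2-\theta_{k,T})\mathcal E_k(u_T).$$

Substitution in (A.3) proves (13). ∎

## Appendix B: Proof of Theorem 1(b) and (c)

*Part (b).* Choose $y\ge0$ with $|y|=1$ and $|Ky|=H$. Put

$$z_k=(Ky)_k/\sqrt{c_k},\qquad F=\sum_kz_k(x_k-m_k).$$

By (5), $\|F\|^2=\sum_kV_kz_k^2\ge H^2/4$. Also $\lambda_k(z-Pz)_k=\sqrt{c_k}\,y_k$, so (6) gives

$$\langle f,\mathcal QF\rangle=-\sum_k\sqrt{c_k}\,y_k\,\mathbb E[\nabla_kf]. \tag{B.1}$$

The centered function $u(t)=e^{t\mathcal Q}F-F$ solves $u'=\mathcal Qu+\mathcal QF$ with $u(0)=0$. Put $b_k(t)=\sqrt{c_k}\,\mathbb E[\nabla_ku(t)]$. By (A.1) with $S$ empty, $\mathbb E[\nabla_ku]=\mathbb E[\nabla_ku_{\{k\}}]$. Hence

$$b_k^2\le\tau_k\mathcal E_k(u_{\{k\}}),\qquad \sqrt{c_k}\,\mathbb E[\nabla_kBu]=\beta_{\{k\}}b_k.$$

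Apply (14) with $O=R=[M]$, keeping only the singletons. With (B.1), this gives

$$\frac d{dt}\langle Bu,u\rangle\le-\frac1h\sum_k\big(1+\beta_{\{k\}}^2\big)b_k^2-2\sum_k\beta_{\{k\}}b_ky_k\le h-\frac{|b|^2}{h}.$$

Therefore $\int_0^L|b|^2dt\le h^2L$. Moreover,

$$\frac d{dt}\|u\|^2\le2\langle u,\mathcal QF\rangle\le2|b|,$$

so Cauchy–Schwarz gives $\|u(L)\|^2\le2hL$. Letting $h\downarrow H$, the correlation in (b) equals

$$1+\frac{\langle F,u(L)\rangle}{\|F\|^2}\ge1-\frac{\sqrt{2HL}}{H/2}=1-\sqrt{8L/H}.$$

Together with (a), this implies (16).

For (c) we use a version of Davydov's covariance inequality [24].

**Lemma 4.** Let $Y$ and $Y'$ have correlation at least $1/2$ and kurtosis at most $9.5$. Then, for some thresholds $s$ and $t$, the report $\mathbf 1\{Y>s\}$ gives mean TV predictability at least $1/1280$ for the metric $\mathbf 1\{Y'>t\}$.

*Proof:* Standardize both variables. Let $\kappa(s,t)$ be the covariance of the two indicators, and let $\kappa_*=\sup|\kappa|$. Markov's inequality gives $|\kappa(s,t)|\le9.5/\max(|s|,|t|)^4$. By Hoeffding's covariance identity,

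$$\frac12\le\iint\kappa(s,t)\,ds\,dt\le\int_0^\infty8r\min\big(\kappa_*,9.5r^{-4}\big)\,dr=8\sqrt{9.5\,\kappa_*}.$$

Thus $\kappa_*>1/2560$. For two indicators, the mean TV predictability equals $2|\kappa(s,t)|$. ∎

*Part (c).* A geometric queue length has kurtosis $9+1/V_k$, which is at most $9.5$ when $\rho_k\ge1/2$. Expanding the fourth moment shows that weighted sums of independent variables inherit this bound. For $L\le H/32$, the correlation in (b) is at least $1/2$, so Lemma 4 applies to $F(X(0))$ and $F(X(L))$. ∎

## Appendix C: Proof of Theorem 2(b)

We need an interpolation inequality for one queue.

**Lemma 5.** Let $x$ be geometric on $\{0,1,\dots\}$ with variance $V$, and let $f$ be centered and square integrable. Then

$$(\mathbb E\nabla f)^2\le\frac{2}{\sqrt V}\,\|f\|\,\|\nabla f\|.$$

*Proof:* Let $m$ be the mean of $x$. Write $a=\mathbb E\nabla f$, $\sigma=\|f\|$, $d=\|\nabla f\|$ and $\eta=(d^2-a^2)^{1/2}$.

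Memorylessness gives $\mathbb E\phi-\phi(0)=m\,\mathbb E\nabla\phi$ for every integrable $\phi$. Taking $\phi=f$ gives $f(0)=-ma$. Taking $\phi=f^2$ then gives

$$m^2a^2+md^2=\sigma^2-2m\operatorname{Cov}(f,\nabla f).$$

Since $d^2\ge a^2$, $V=m^2+m$ and $m\le\sqrt V$, it follows that

$$Va^2\le\sigma^2+2\sqrt V\sigma\eta.$$

Adding $V\eta^2$ to both sides yields $\sqrt V\,d\le\sigma+\sqrt V\eta$. Therefore $a^2=(d-\eta)(d+\eta)\le2\sigma d/\sqrt V$. ∎

Write $H_0=H(O,R)$. We may assume that $H_0>0$. Choose a unit vector $y$ supported on $R$ with $\sum_{k\in O}(Ky)_k^2=H_0^2$, and set

$$g=\sum_{l\in R}\frac{\sqrt{c_l}\,y_l}{V_l}(x_l-m_l),\qquad u=\int_0^\infty g_t\,dt.$$

By (5), $\|g\|^2=\sum_lc_ly_l^2/V_l\le4$.

Put $a_k=\mathbb E[\nabla_ku]$. Taking $f=x_k$ in (6), and using $-\mathcal Qu=g$, gives

$$\lambda_k(a-Pa)_k=\langle x_k,g\rangle=\sqrt{c_k}\,y_k.$$

Solving this system gives $\sqrt{c_k}\,a_k=(Ky)_k$. Hence

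$$\sum_{k\in O}c_ka_k^2=H_0^2. \tag{C.1}$$

Let $\sigma_k=\|u_{\{k\}}\|$ and $d_k=\|\nabla_ku_{\{k\}}\|$. From (11), and from the singleton terms of (18) as $h\downarrow H_0$,

$$\sum_{k\in O}\sigma_k^2\le\|E_Ou\|^2,\qquad \sum_{k\in O}c_kd_k^2\le H_0^2\|g\|^2. \tag{C.2}$$

By (A.1), $a_k=\mathbb E[\nabla_ku_{\{k\}}]$. Lemma 5 and (5) therefore give $c_ka_k^2\le4\sigma_k\sqrt{c_k}\,d_k$. Summing over $O$, and using (C.1), (C.2) and Cauchy–Schwarz, we obtain

$$H_0^2\le4\|E_Ou\|\,H_0\|g\|.$$

It follows that

$$\Gamma(O,R)\ge\frac{\|E_Ou\|}{\|g\|}\ge\frac{H_0}{4\|g\|^2}\ge\frac{H_0}{16}.\qquad∎$$

## Appendix D: Proof of Proposition 1

*Part (a).* In a tandem, $K_{kl}=\sqrt{\tau_k\tau_l}\,\mathbf 1\{k\le l\}$. Dropping the indicator gives $H\le\Theta$. Testing with the unit vector $(\sqrt{\tau_k/\Theta})_k$ gives $H\ge\Theta/2$.

The weighted Hardy inequality [25], [26] states the following. For nonnegative sequences $s$ and $t$, the matrix with entries $\sqrt{s_kt_l}\,\mathbf 1\{k\le l\}$ has norm between $W$ and $2W$, where

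$$W^2=\max_j\Big(\sum_{k\le j}s_k\Big)\Big(\sum_{l\ge j}t_l\Big).$$

Take $s_k=\tau_k\mathbf 1\{k\in O\}$ and $t_l=\tau_l\mathbf 1\{l\in R\}$.

*Part (b).* The first maximum in (19) is attained by the walker starting at hop $i$. The second is attained by the reversed walker starting at hop $M$. Each equals the stated probability.

*Part (c).* Poisson arrivals see time averages. Thus $(N(t),Z(t))$ has the joint law of the backlog found by a typical packet and that packet's delay. Its sojourn times at the hops are independent exponentials with rates $\mu_k-\lambda$ [4, Sec. 2.2]. Consequently,

$$\lambda^2\operatorname{Var}Z=\sum_k\rho_kV_k,\qquad \operatorname{Var}N=\sum_kV_k\ge\lambda\Theta/4,$$

where the last inequality is (5).

The packets found on arrival are exactly those that leave the tandem during the tagged packet's sojourn. In reversed time the system is again a first-come first-served tandem, and these packets become the arrivals during that sojourn. They arrive behind the tagged packet and do not affect its delay. Given $Z$, the variable $N$ is therefore Poisson with mean $\lambda Z$. In particular,

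$$\operatorname{Cov}(N(L),Z(L))=\lambda\operatorname{Var}Z.$$

By Burke's theorem, the numbers of arrivals and of departures in $[0,L]$ are each Poisson with mean $\lambda L$. So $N(L)-N(0)$ has standard deviation at most $2\sqrt{\lambda L}$, and

$$\operatorname{Corr}(N(0),Z(L))\ge\frac{\lambda\sqrt{\operatorname{Var}Z}-2\sqrt{\lambda L}}{\sqrt{\operatorname{Var}N}}\ge\min_k\sqrt{\rho_k}-4\sqrt{L/\Theta}.$$

If all loads are at least $1/2$ and $L\le\Theta/400$, the right side exceeds $1/2$. The kurtosis of $N$ is at most $9.5$. That of $Z$, a sum of independent exponentials, is at most $9$. Lemma 4 completes the proof. ∎

## References

[1] S. Mostafavi, S. Egger, G. Dán, and J. Gross, "Predictability of performance in communication networks under Markovian dynamics," arXiv:2408.13196.

[2] T. DelSole, "Predictability and information theory. Part I: Measures of predictability," *J. Atmos. Sci.*, vol. 61, 2004.

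[3] J. R. Jackson, "Networks of waiting lines," *Oper. Res.*, vol. 5, 1957.

[4] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[5] J. P. C. Blanc and E. A. van Doorn, "Relaxation times for queueing systems," in *Mathematics and Computer Science*, CWI Monographs 1. North-Holland, 1986, pp. 139–162.

[6] J. P. C. Blanc, "The transient behaviour of networks with infinite server nodes," CWI Report OS-R8408, 1984.

[7] A. B. Dieker and J. Warren, "Series Jackson networks and noncrossing probabilities," *Math. Oper. Res.*, vol. 35, 2010.

[8] G. Fayolle, V. A. Malyshev, M. V. Menshikov, and A. F. Sidorenko, "Lyapounov functions for Jackson networks," *Math. Oper. Res.*, vol. 18, 1993.

[9] I. Ignatiouk-Robert and D. Tibi, "Explicit Lyapunov functions and estimates of the essential spectral radius for Jackson networks," arXiv:1206.3066.

[10] I. Iscoe and D. McDonald, "Asymptotics of exit times for Markov jump processes II: Applications to Jackson networks," *Ann. Probab.*, vol. 22, pp. 2168–2182, 1994.

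[11] P. Lorek and R. Szekli, "Computable bounds on the spectral gap for unreliable Jackson networks," arXiv:1101.0332.

[12] Y.-H. Mao and L.-H. Xia, "Spectral gap for open Jackson networks," *Acta Math. Sin. (Engl. Ser.)*, vol. 31, 2015.

[13] J. Hermon and J. Salez, "A version of Aldous' spectral-gap conjecture for the zero range process," *Ann. Appl. Probab.*, vol. 29, 2019.

[14] S. Popov, "Recurrence and transience of open Jackson networks with balanced nodes," arXiv:2609.31183.

[15] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.

[16] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

[17] A. Eberle and F. Lörler, "Relaxation times of non-reversible Markov processes," arXiv:2607.10801.

[18] S. Banerjee and A. Budhiraja, "Parameter and dimension dependence of convergence rates to stationarity for reflecting Brownian motions," *Ann. Appl. Probab.*, vol. 30, 2020.

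[19] P. A. Ferrari and L. R. G. Fontes, "Current fluctuations for the asymmetric simple exclusion process," *Ann. Probab.*, vol. 22, 1994.

[20] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[21] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, 2009.

[22] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[23] T. Kato, "Wave operators and similarity for some non-selfadjoint operators," *Math. Ann.*, vol. 162, 1966.

[24] Yu. A. Davydov, "Convergence of distributions generated by stationary stochastic processes," *Theory Probab. Appl.*, vol. 13, 1968.

[25] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Math.*, vol. 44, 1972.

[26] L. Miclo, "An example of application of discrete Hardy's inequalities," *Markov Process. Related Fields*, vol. 5, 1999.
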